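# A sharp convergence threshold and complexity bounds for a trust region algorithm with infeasibility control under $C^1$ smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu (J. Appl. Math. Comput. 50, 2016) proved that a trust region algorithm for equality constrained optimization, which uses a control set instead of a penalty function or a filter, has a KT limit point. That theorem requires $C^2$ data, bounded Hessian approximations, and an infeasibility reduction parameter $\beta$ above a problem-dependent constant. We keep the algorithm and the other hypotheses: bounded iterates, normal steps bounded by the infeasibility, full rank near feasibility, and no infeasible stationarity. We prove the same conclusion for $C^1$ data, for Hessian approximations of norm $o(\sqrt j)$ after $j$ accepted steps, and for every $\beta\ge 1-\eta_1$, where $\eta_1$ is the threshold in the ratio test. For every $\beta<1-\eta_1$ the conclusion fails on a polynomial problem in two variables. For bounded Hessian approximations, we also bound the number of iterations needed to reach an $\epsilon$-KT point or an infeasibility certificate of fixed accuracy, for any modulus of continuity of the derivatives. For $\nu$-Hölder derivatives and switching exponent $\sigma_2\ge1/2$, the bound is $O(\epsilon^{-1-1/\nu}\log^2(1/\epsilon))$. Two small changes to the algorithm remove the logarithms. Both bounds are attained for suitable initial radii.

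## 1 Introduction

We study the equality constrained problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\le n$, are continuously differentiable. The algorithm under study computes Byrd–Omojokun steps [1] and accepts them without a penalty function or a filter.

Filters were introduced by Fletcher and Leyffer [2] and analysed in [3]. Other ways to avoid a penalty parameter include the trust cylinders of Bielschowsky and Gomes [4], the trust funnel of Gould and Toint [5], the line search method of Liu and Yuan [6], the control set of Zhu and Pu [7, 8], and the funnel restoration method of Kiessling, Leyffer and Vanaret [9]. The usual theory for such methods assumes bounded Hessian approximations and a linearization error of second order. Without constraints, Powell [10] showed that the Hessian approximations may grow linearly; see [11] for related complexity bounds.

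Complexity results for SQP methods mostly assume Lipschitz derivatives. With first derivatives and a merit function, $O(\epsilon^{-2})$ iterations give a Lagrangian gradient below $\epsilon$ and an infeasibility below $\epsilon^2$ [12–14]. Curtis, Robinson and Samadi [15] analyse a two-phase funnel method that uses second derivatives. Gratton and Toint [16] obtain $O(\epsilon^{-2})$ without a merit function, for Lipschitz derivatives and Jacobians of full rank. Bounds for Hölder derivatives are available for unconstrained problems [17, 18], for methods that keep the constraints in the subproblem [19, 20], and for feasible majorization methods with inequality constraints [21]. We know of no such bound for a penalty-free SQP method.

Our starting point is Theorem 1 of Zhu [8]. It gives a KT limit point for the control set algorithm when the data are $C^2$, the Hessian approximations are bounded, infeasible stationarity is excluded, and $\beta\ge\kappa_\beta$. The constant $\kappa_\beta$ depends on the conditioning of the constraints, so a user cannot check this last condition. We improve the theorem in two ways.

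- **Convergence.** For the unchanged algorithm, Theorem 1 needs only $C^1$ data, allows unbounded Hessian approximations, and replaces $\kappa_\beta$ by $1-\eta_1$. Theorem 3 shows that this threshold is exact. It also shows that some limit points may fail to be KT points and, for $\sigma_2\ge1/2$, that the growth exponent $1/2$ for the Hessian approximations cannot be raised.
- **Complexity.** For bounded Hessian approximations and a fixed tolerance for infeasible stationarity, Theorem 2 bounds the iteration count in terms of an arbitrary modulus of continuity, which the algorithm does not need to know. With two small changes to the algorithm and $\sigma_2=1/2$, it recovers the order of [12–14] for Lipschitz derivatives and extends it to $O(\epsilon^{-1-1/\nu})$ for $\nu$-Hölder derivatives. Theorem 4 gives matching lower bounds for the algorithm in the Hölder case with $\sigma_2\ge1/2$.

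The main new step is a joint lower bound on the trust region radius and on all entries of the control set. Lemma 1 is essentially from [8], and Lemma 3 sharpens an argument in [8, Lemma 12]. Comparing the radius with the largest Hessian norm so far goes back to Powell [10]. The use of Hermite interpolation in slow examples follows Cartis, Gould and Toint [22].

Section 2 recalls the algorithm. Sections 3 and 4 treat convergence and complexity, and Section 5 contains the examples.

## 2 The algorithm

### 2.1 Step computation

All norms are Euclidean. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and let $h=\frac12\|c\|^2$. A subscript $k$ denotes evaluation at $x_k$. The columns of $Z_k$ form an orthonormal basis of $\ker A_k$. Put

$$r_k=\|c_k\|,\qquad \pi_k=\|Z_k^Tg_k\|=\min_\lambda\|g_k+A_k^T\lambda\|.$$

Then $x_k$ is a KT point if and only if $r_k=\pi_k=0$. A point with $A^Tc=0$ and $c\neq0$ is an *infeasible stationary point*.

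For a symmetric matrix $B_k$, let $m_k(x_k+s)=f_k+g_k^Ts+\frac12s^TB_ks$. The trial step is $s_k=n_k+t_k$. The normal step $n_k$ comes from

$$\min_v\ \tfrac12\|c_k+A_kv\|^2\quad\text{s.t.}\quad\|v\|\le\tau\Delta_k, \tag{2}$$

with $n_k=0$ if $c_k=0$. The tangent step is $t_k=Z_kv_k$, where $v_k$ comes from

$$\min_v\ m_k(x_k+n_k+Z_kv)\quad\text{s.t.}\quad\|v\|^2\le\Delta_k^2-\|n_k\|^2. \tag{3}$$

Define

$$\chi_k=\|Z_k^T(g_k+B_kn_k)\|,\qquad \delta_k^c=h_k-\tfrac12\|c_k+A_ks_k\|^2,$$

$$\delta_k^f=f_k-m_k(x_k+s_k),\qquad\delta_k^{f,t}=m_k(x_k+n_k)-m_k(x_k+s_k).$$

We allow any feasible points of (2) and (3) that satisfy, for fixed $\kappa_c,\kappa_f\in(0,1)$,

$$\delta_k^c\ge\kappa_c\|A_k^Tc_k\|\min\Big\{\frac{\|A_k^Tc_k\|}{1+\|A_k\|^2},\Delta_k\Big\}, \tag{4}$$

$$\delta_k^{f,t}\ge\kappa_f\chi_k\min\Big\{\frac{\chi_k}{1+\|B_k\|},\Delta_k\Big\}, \tag{5}$$

$$c_k+A_kn_k=0\ \text{ whenever } c_k+A_kv=0\text{ for some }\|v\|\le\tau\Delta_k. \tag{6}$$

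Exact solutions have these properties; (4) and (5) are the Cauchy conditions [8, Lemma 3].

### 2.2 Step acceptance

The control set $H_k$ is a list $H_{k,1}\ge\dots\ge H_{k,l}$. Initially all its entries equal $u\ge\max\{h_0,1\}$. The trial point is tested against three conditions:

$$h_k=0,\quad h(x_k+s_k)\le H_{k,1}; \tag{7}$$

$$h_k>0,\quad h(x_k+s_k)\le\beta h_k; \tag{8}$$

$$h_k>0,\quad f(x_k+s_k)\le f_k-\gamma h(x_k+s_k),\quad h(x_k+s_k)\le\beta H_{k,2}. \tag{9}$$

The switching condition is

$$\chi_k>\sigma_1r_k^{\sigma_2},\qquad\delta_k^f\ge\zeta\delta_k^{f,t}. \tag{10}$$

There are three types of iteration.

- **$f$-type:** one of (7)–(9) holds, and so does (10). The iteration is successful if $\rho_k:=(f_k-f(x_k+s_k))/\delta_k^f\ge\eta_1$.
- **$h$-type:** one of (7)–(9) holds, and (10) fails. The iteration is always successful.
- **$c$-type:** none of (7)–(9) holds. The iteration is successful if $\delta_k^c>0$ and $\rho_k:=(h_k-h(x_k+s_k))/\delta_k^c\ge\eta_1$.

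After a successful $h$- or $c$-type iteration, $H_{k,1}$ is replaced by

$$h_k^+=(1-\theta)h_k+\theta h_{k+1},$$

and the list is sorted again. Other iterations leave it unchanged. The radius is updated by

$$\Delta_{k+1}=\begin{cases}\tau_1\Delta_k&\text{after an unsuccessful iteration},\\ \min\{\max\{\tau_2\Delta_k,\bar\Delta\},\hat\Delta\}&\text{after an $f$- or $c$-type success with }\rho_k\ge\eta_2,\\ \max\{\Delta_k,\bar\Delta\}&\text{after any other success}.\end{cases} \tag{11}$$

### 2.3 The algorithm

**Algorithm 1** (TRIC [8])

> **Initialization:** Choose $x_0$, $B_0$, $u$, an integer $l\ge2$, $\tau_2\ge1$, radii $0<\bar\Delta<\Delta_0<\hat\Delta$, and $\beta,\gamma,\theta,\zeta,\eta_1,\eta_2,\sigma_1,\sigma_2,\tau,\tau_1\in(0,1)$ with $\gamma<\beta$ and $\eta_1<\eta_2$. Set $k=0$.
>
> **Step 1:** If $r_k=\pi_k=0$, stop.
>
> **Step 2:** Compute $s_k$ as in Sect. 2.1.
>
> **Step 3:** If the iteration is successful, set $x_{k+1}=x_k+s_k$ and choose $B_{k+1}$. Otherwise keep $x_k$ and $B_k$.
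>
> **Step 4:** Update the control set and the radius, increase $k$ by one, and return to Step 1.

We also consider two optional changes. The first is to take $\bar\Delta=0$, so that the radius is not reset after a success. The second is a *safeguard*: an $h$-type iteration is successful only if

$$f(x_k+s_k)\le m_k(x_k+n_k)+r_k. \tag{12}$$

This test needs no further evaluations. Similar bounds on the increase of $f$ are used in inexact restoration [23].

Let $\mathcal F,\mathcal H,\mathcal C$ be the index sets of the three types, and $\mathcal S$ that of the successful iterations. Put

$$\mathcal S_K=\{k\in\mathcal S:k<K\},\qquad M_k=1+\max_{j\le k}\|B_j\|.$$

## 3 Global convergence

**Assumptions**

- **A1.** $f$ and $c$ are continuously differentiable.
- **A2.** All points $x_k$ and $x_k+s_k$ lie in a convex set $\Omega$ on which $f\ge f_{\rm low}$, $\|g\|\le\kappa_g$, $\|A\|\le\kappa_g$, and $g$ and $A$ are uniformly continuous.
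- **A3.** If $|\mathcal S|=\infty$, then $\|B_k\|=o(|\mathcal S_k|^{1/2})$.
- **A4.** $\|n_k\|\le\kappa_nr_k$ for all $k$.
- **A5.** There are $\kappa_r,\kappa_\sigma>0$ such that $r_k\le\kappa_r$ implies $\sigma_{\min}(A_k)\ge\kappa_\sigma$.

*Remark 1* If the iterates are bounded, A2 follows from A1. Assumptions A4 and A5 are those of [8], imposed only at the iterates. Thus the assumptions of [8] imply ours. We take $\kappa_g,\kappa_n\ge1$.

By A2 there is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)\ge t$, such that

$$\max\{\|g(x)-g(x')\|,\|A(x)-A(x')\|\}\le\omega(\|x-x'\|)\qquad(x,x'\in\Omega). \tag{13}$$

For example, add $t$ to the least concave majorant of the common modulus of continuity. We call any such $\omega$ a *modulus*.

Throughout this section we assume A1, A2, A4, A5 and

$$\beta\ge1-\eta_1. \tag{14}$$

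The lemmas hold with or without the safeguard, and for $\bar\Delta\ge0$. Assumption A3 is first used in Lemma 9.

**Lemma 1** *Let $q=(1-\theta+\theta\beta)^{1/2}<1$.*

1. *The entries of $H_k$ are positive, $h_k\le H_{k,1}$, and $H_{k,1}$ is non-increasing.*
2. *If $k\in\mathcal H\cap\mathcal S$, then $h_k^+\le q^2H_{k,1}$. If $k\in\mathcal C\cap\mathcal S$, then $h_k^+\le h_k-\theta\eta_1\delta_k^c$.*
3. *If $|\mathcal H\cap\mathcal S_k|=j$, then $H_{k,1}\le q^{2\lfloor j/l\rfloor}u$.*

*Proof* At a feasible iterate that is not a KT point, (10) holds and $\delta_k^c=0$. Hence the control set changes only when $h_k>0$, and the new entry is positive.

Assume inductively that $h_k\le H_{k,1}$.

- An $f$-type success gives $h_{k+1}\le H_{k,1}=H_{k+1,1}$.
- A $c$-type success gives $h_{k+1}\le h_k^+\le h_k-\theta\eta_1\delta_k^c$.
- An $h$-type success gives $h_{k+1}\le\beta H_{k,1}$, so $h_k^+\le q^2H_{k,1}$. Moreover $h_{k+1}\le h_k^+$ under (8), and $h_{k+1}\le H_{k,2}$ under (9). Both $h_k^+$ and $H_{k,2}$ are entries of $H_{k+1}$.

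This proves parts 1 and 2.

For part 3, fix $k$ and count the entries larger than $q^2H_{k,1}$ in later control sets. While this count is positive, each update removes a counted entry and adds at most one, and an $h$-type update adds none. Once the count is zero, it stays zero. So it is zero after $l$ further $h$-type successes, and part 3 follows by iteration. □

**Lemma 2** *Let $\bar e_k=4\Delta_k\omega(\Delta_k)$ and $e_k=6\Delta_k\omega(M_k\Delta_k)\ge\bar e_k$. Then*

$$|f(x_k+s_k)-m_k(x_k+s_k)|\le e_k,\qquad\|c(x_k+s_k)-c_k-A_ks_k\|\le\bar e_k,$$

$$h(x_k+s_k)\le h_k-\delta_k^c+r_k\bar e_k+\tfrac12\bar e_k^2.$$

*Proof* We have $\|s_k\|\le2\Delta_k$. By (13) and concavity, the first-order Taylor remainders of $f$ and $c$ are at most $\|s_k\|\omega(\|s_k\|)\le\bar e_k$. Also $\frac12|s_k^TB_ks_k|\le2M_k\Delta_k^2\le2\Delta_k\omega(M_k\Delta_k)$. This gives the first two bounds. The third follows from the second and $\|c_k+A_ks_k\|\le r_k$. □

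The next lemma is the only place where (14) is used.

**Lemma 3** *If $k\in\mathcal C\cap\mathcal S$, then $c_k+A_ks_k\ne0$ and $r_k\ge\kappa_\Delta\Delta_k$, where $\kappa_\Delta=\min\{1,\tau\kappa_\sigma,\kappa_r/\hat\Delta\}$.*

*Proof* If $c_k+A_ks_k=0$, then $\delta_k^c=h_k>0$, and success gives

$$h(x_k+s_k)\le(1-\eta_1)h_k\le\beta h_k.$$

So (8) holds, contrary to $k\in\mathcal C$. By A5 and (6), it follows that $r_k>\kappa_r$ or $r_k>\tau\kappa_\sigma\Delta_k$. Finally, $\Delta_k\le\hat\Delta$. □

**Definition 1** Let $p=1/\sigma_2>1$. An iterate $x_k$ is an *$\epsilon$-KT point* if $\pi_k\le\epsilon$ and $r_k\le\epsilon^p$.

Fix $\epsilon,\xi\in(0,1]$. We will use the inequality

$$\|A_k^Tc_k\|\ge\xi r_k. \tag{15}$$

By (4), it implies

$$\delta_k^c\ge\mu r_k\min\{r_k,\Delta_k\},\qquad\mu=\frac{\kappa_c\xi^2}{1+\kappa_g^2}. \tag{16}$$

Define the following constants, none of which depends on $\epsilon$ or $\omega$:

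$$\kappa_0=\min\Big\{\kappa_r,\tau\kappa_\sigma,2^{-p},\frac{(1-\zeta)\kappa_f}{8\kappa_g\kappa_n}\Big\},\quad\kappa_1=\zeta\kappa_f\min\{\sigma_1,\tfrac12\}^2,\quad\kappa_2=\tau_1\kappa_0\sqrt{1-\theta},$$

$$\kappa=\tfrac1{12}\min\{\eta_1\kappa_1,\ (1-\eta_1)\kappa_1,\ (1-\eta_1)\mu\kappa_0,\ \sqrt\beta\,\kappa_2,\ \Delta_0\}.$$

The basic length scale is

$$d_\epsilon=\max\{d\ge0:\ \omega(d)\le\kappa\epsilon,\ d\,\omega(d)\le\kappa\epsilon^p\}. \tag{17}$$

Note that $0<d_\epsilon\le\kappa\epsilon$. Finally, put

$$d_k=\frac{d_\epsilon}{M_k},\quad\tilde\Delta_k=\min\Big\{\Delta_k,\frac{\epsilon}{M_k}\Big\},\quad\psi(t)=\min\{\epsilon t,\epsilon^p\},\quad R_{k,i}=\sqrt{2H_{k,i}}.$$

**Lemma 4** *Suppose that $x_k$ is not an $\epsilon$-KT point and $r_k\le\kappa_0\psi(\tilde\Delta_k)$. Then $c_k+A_ks_k=0$, condition (10) holds, and iteration $k$ does not change the control set.*

*Proof* Since $r_k\le\kappa_r$ and $r_k\le\tau\kappa_\sigma\Delta_k$, A5 and (6) give $c_k+A_ks_k=0$. Since $r_k\le(\epsilon/2)^p$, we have $\pi_k>\epsilon$. Also $M_k\|n_k\|\le\kappa_n\kappa_0\epsilon M_k\tilde\Delta_k\le\epsilon/2$. Hence $\chi_k>\epsilon/2\ge r_k^{\sigma_2}$, and (5) gives $\delta_k^{f,t}\ge\kappa_f\epsilon\tilde\Delta_k/4$. Moreover,

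$$|\delta_k^f-\delta_k^{f,t}|=|g_k^Tn_k+\tfrac12n_k^TB_kn_k|\le2\kappa_g\|n_k\|\le2\kappa_g\kappa_n\kappa_0\epsilon\tilde\Delta_k\le(1-\zeta)\delta_k^{f,t}.$$

So (10) holds and $k\notin\mathcal H$. Lemma 3 excludes $k\in\mathcal C\cap\mathcal S$. □

**Lemma 5** *Suppose that $x_k$ is not an $\epsilon$-KT point and (10) holds. If $r_k>\epsilon^p$ or $M_k\|n_k\|\le\epsilon/2$, then $\delta_k^f\ge\kappa_1\epsilon\tilde\Delta_k$.*

*Proof* If $r_k>\epsilon^p$, then (10) gives $\chi_k>\sigma_1\epsilon$. Otherwise $\pi_k>\epsilon$, so $\chi_k\ge\pi_k-M_k\|n_k\|>\epsilon/2$. Now apply (5) and the second part of (10). □

**Lemma 6** *Suppose that $x_k$ is not an $\epsilon$-KT point, (15) holds, and $R_{k,2}\ge\kappa_2\psi(d_k)$. If $\Delta_k\le d_k$, then $k\in\mathcal S$.*

*Proof* Write $\psi_k=\psi(\Delta_k)$. From $\Delta_k\le d_k$ and (17),

$$\tilde\Delta_k=\Delta_k,\qquad M_k\|n_k\|\le\epsilon/2,\qquad e_k\le6\Delta_k\omega(d_\epsilon)\le6\kappa\psi_k.$$

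Whenever (10) holds, Lemmas 2 and 5 therefore give $e_k\le(1-\eta_1)\delta_k^f$ and

$$f_k-f(x_k+s_k)\ge\eta_1\delta_k^f\ge\eta_1\kappa_1\epsilon\Delta_k\ge e_k. \tag{18}$$

In particular, the iteration is successful if it is of $f$-type.

Suppose first that $r_k\le\kappa_0\psi_k$. By Lemma 4, (10) holds and $c_k+A_ks_k=0$. Hence

$$\|c(x_k+s_k)\|\le e_k\le6\kappa\psi(d_k)\le\sqrt\beta\,R_{k,2}.$$

Since $e_k\le1$, we also have $\gamma h(x_k+s_k)\le e_k$. Together with (18), this shows that (7) or (9) holds. So the iteration is of $f$-type.

Suppose next that $r_k>\kappa_0\psi_k$, so that $e_k\le r_k$. If $k\in\mathcal H$, then

$$f(x_k+s_k)\le m_k(x_k+s_k)+e_k\le m_k(x_k+n_k)+r_k,$$

so the step passes even the safeguard. If $k\in\mathcal C$, then (16) and $\Delta_k\ge\psi_k$ give $\delta_k^c\ge\mu\kappa_0r_k\psi_k>0$. By Lemma 2,

$$h_k-h(x_k+s_k)\ge\delta_k^c-2r_ke_k\ge\delta_k^c-12\kappa r_k\psi_k\ge\eta_1\delta_k^c.$$

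Thus $k\in\mathcal S$ in every case. □

Let $(P_K)$ denote the following property: for every $k<K$, the iterate $x_k$ is not an $\epsilon$-KT point and (15) holds.

**Lemma 7** *Under $(P_K)$, for all $k\le K$,*

$$\Delta_k\ge\tau_1d_k,\qquad R_{k,l}\ge\kappa_2\psi(d_k).$$

*Proof* Both bounds hold at $k=0$, because $d_0\le\kappa\le\Delta_0$ and $R_{0,l}\ge1$. Assume them at some $k<K$, and note that $d_{k+1}\le d_k$.

A success does not reduce the radius. If the iteration is unsuccessful, Lemma 6 gives $\Delta_k>d_k$, so $\Delta_{k+1}>\tau_1d_k$.

If the control set changes, Lemma 4 and $\tilde\Delta_k\ge\tau_1d_k$ give $r_k>\kappa_0\tau_1\psi(d_k)$. The new entry then satisfies

$$\sqrt{2h_k^+}\ge\sqrt{1-\theta}\,r_k\ge\kappa_2\psi(d_k).\qquad\square$$

Assign to each successful iteration a positive *cost*:

$$\Gamma_k=f_k-f_{k+1}\quad(k\in\mathcal F\cap\mathcal S),\qquad\Gamma_k=\Delta_k\quad(k\in\mathcal S\setminus\mathcal F).$$

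The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the algorithmic parameters, on $\xi$, on $f_0-f_{\rm low}$, and on $\kappa_c,\kappa_f,\kappa_g,\kappa_n,\kappa_r,\kappa_\sigma$.

**Lemma 8** *Under $(P_K)$,*

$$\sum_{k\in\mathcal C\cap\mathcal S_K}\Delta_k+\sum_{k\in\mathcal H\cap\mathcal S_K}r_k\le C, \tag{19}$$

$$\sum_{k\in\mathcal S_K}\Gamma_k\le C\log(2M_K/\epsilon). \tag{20}$$

*Proof* The sum $\sum_iR_{k,i}$ is positive, non-increasing, and initially equal to $l\sqrt{2u}$. By Lemma 1, an $h$-type success reduces it by at least $(1-q)r_k$. By Lemmas 1 and 3 and by (16), a $c$-type success reduces it by at least

$$r_k-\sqrt{2h_k^+}\ge\frac{h_k-h_k^+}{r_k}\ge\theta\eta_1\mu\kappa_\Delta\Delta_k.$$

This proves (19).

Next we bound the radii at $h$-type successes. Let $\bar r=\kappa_0\psi(\epsilon/M_K)$, so that $\kappa_0\epsilon^{p+1}/M_K\le\bar r\le\kappa_0\epsilon$. Number the elements of $\mathcal H\cap\mathcal S_K$ by $j=0,1,\dots$, and put

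$$j_0=l\Big\lceil\frac{\log(\sqrt{2u}/\bar r)}{\log(1/q)}\Big\rceil\le C\log(2M_K/\epsilon).$$

The radii with $j<j_0$ sum to at most $j_0\hat\Delta$. For $j\ge j_0$, Lemma 1 gives $r_k\le\bar r\,q^{\lfloor(j-j_0)/l\rfloor}$, whereas Lemma 4 gives

$$r_k>\kappa_0\psi(\tilde\Delta_k)\ge\min\{\kappa_0\epsilon\Delta_k,\bar r\}.$$

Hence $\Delta_k<r_k/(\kappa_0\epsilon)$, and these radii sum to at most $l/(1-q)$. Together with (19), this bounds the cost of $\mathcal S_K\setminus\mathcal F$ as in (20).

Each of these steps increases $f$ by at most $2\kappa_g\Delta_k$. Therefore

$$\sum_{k\in\mathcal F\cap\mathcal S_K}\Gamma_k\le f_0-f_{\rm low}+2\kappa_g\sum_{k\in\mathcal S_K\setminus\mathcal F}\Delta_k,$$

and (20) follows. □

When $B_k$ is unbounded, Lemma 5 may not apply at every $f$-type iteration. The next lemma treats the remaining ones in groups.

**Lemma 9** *Suppose that A3 holds, $|\mathcal S|=\infty$, and no iterate is an $\epsilon$-KT point. Then the following two properties cannot both hold.*

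1. *For some $\varsigma>0$, we have $\Delta_k\ge\varsigma/M_k$ for all large $k\in\mathcal S$ with $k\notin\mathcal F$ or $r_k\le\kappa_r$.*
2. *$\sum_{k\in\mathcal S_K}\Gamma_k=O(\log(2M_K))$ as $K\to\infty$.*

*Proof* Assume both. In this proof $C$ may also depend on $\epsilon$ and $\varsigma$. List $\mathcal S$ as $k_1<k_2<\cdots$, and call $\{k_j:2^i\le j<2^{i+1}\}$ block $i$. For a large $i$, let $\Gamma$ be the total cost of block $i$, and put

$$\bar M=M_{k_{2^{i+1}}},\qquad\varrho=\min\{\kappa_r,\epsilon/(2\kappa_n)\}/\bar M,\qquad\underline h=\varrho^2/2.$$

Call an iteration $k$ of the block *slow* if $k\in\mathcal F$ and $r_k>\varrho$. Every other iteration of the block costs at least $1/(C\bar M)$. For $k\notin\mathcal F$ this is property 1. For $k\in\mathcal F$ it follows from property 1 and Lemma 5, since $M_k\|n_k\|\le\epsilon/2$. So at most $C\bar M\Gamma$ iterations of the block are not slow, and the slow ones form at most $1+C\bar M\Gamma$ runs of consecutive successes.

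Let $k,k'$ be consecutive members of a run, so that $h_{k'}=h_{k+1}$. If (8) holds at $k$, then $\log(h_{k'}/h_k)\le-(1-\beta)$. Otherwise (9) holds, and

$$\log(h_{k'}/h_k)\le h_{k'}/h_k-1\le\Gamma_k/(\gamma\underline h)-1.$$

In both cases $1-\beta\le\Gamma_k/(\gamma\underline h)+\log(h_k/h_{k'})$. Summing over a run of length $L$ and cost $\Gamma'$ gives

$$(1-\beta)(L-1)\le\Gamma'/(\gamma\underline h)+\log(u/\underline h).$$

Hence $L\le C(\bar M^2\Gamma'+\bar M)$. Adding all runs and the other iterations, we obtain

$$2^i\le C\bar M^2(1+\Gamma).$$

By A3, $\bar M^2=o(2^i)$, so the cost of block $i$ tends to infinity with $i$. But by property 2, blocks $0,\dots,i$ together cost $O(\log(2\bar M))=O(i)$. This is a contradiction. □

As in [8, (51)], we must allow for convergence to infeasible stationarity:

$$|\mathcal C\cap\mathcal S|=\infty,\qquad\lim_{k\in\mathcal C\cap\mathcal S}\|A_k^Tc_k\|=0,\qquad\liminf_{k\in\mathcal C\cap\mathcal S}r_k>0. \tag{21}$$

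We can now prove the main result.

**Theorem 1** *Let A1–A5 hold, and run Algorithm 1 with $\beta\ge1-\eta_1$ and $\bar\Delta>0$, with or without the safeguard. Suppose that no iterate is a KT point or an infeasible stationary point. Then $|\mathcal S|=\infty$, and either (21) holds or*

$$\liminf_{k\to\infty}\max\{\pi_k,r_k\}=0. \tag{22}$$

*In particular, if the iterates are bounded and (21) is avoided, then at least one limit point is a KT point.*

*Proof* Suppose that $\mathcal S$ is finite. Then $x_k$ and $B_k$ take finitely many values, so for suitable $\epsilon$ and $\xi$ the property $(P_K)$ holds for all $K$. Lemma 7 then contradicts $\Delta_k\to0$. Hence $|\mathcal S|=\infty$.

Assume that (22) fails. Then for every sufficiently small $\epsilon$, no iterate is an $\epsilon$-KT point. Let $H_*=\lim H_{k,1}$.

*Case 1: $H_*=0$.* Then $r_k\to0$. By A5, $\|A_k^Tc_k\|\ge\kappa_\sigma r_k$ for all large $k$. None of the finitely many earlier iterates is an infeasible stationary point, so a single $\xi$ satisfies (15) for all $k$. Lemmas 7 and 8 now give both properties of Lemma 9, a contradiction.

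*Case 2: $H_*>0$ and $|\mathcal C\cap\mathcal S|<\infty$.* By Lemma 1, $\mathcal H\cap\mathcal S$ is also finite. So all late successes are of $f$-type, the total cost is finite, and the control set takes finitely many values. Choose $\xi=\min\{\kappa_\sigma,1\}$, and take $\epsilon$ so small that $R_{k,2}\ge\epsilon\ge\kappa_2\psi(d_k)$ for all $k$.

Let $k\ge1$ and $r_k\le\kappa_r$. If $k-1\in\mathcal S$, then $\Delta_k\ge\bar\Delta$. Otherwise $x_{k-1}=x_k$, and Lemma 6 applied at $k-1$ gives $\Delta_k\ge\tau_1d_k$. Again both properties of Lemma 9 hold, a contradiction.

*Case 3: $H_*>0$ and $|\mathcal C\cap\mathcal S|=\infty$.* The sum $\sum_iH_{k,i}$ is non-increasing, and a $c$-type success reduces it by at least $(H_{k,1}-h_k)+\theta\eta_1\delta_k^c$. So $h_k\to H_*$ and $\delta_k^c\to0$ along $\mathcal C\cap\mathcal S$.

Suppose that $\|A_k^Tc_k\|\ge\varsigma>0$ on an infinite subset of $\mathcal C\cap\mathcal S$. On this subset $\Delta_k\to0$, by (4). Since $\bar\Delta>0$, the preceding iteration $j=k-1$ is eventually unsuccessful, with $x_j=x_k$ and $\Delta_j\to0$. Consequently

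$$h(x_j+s_j)\to H_*>\beta H_*=\lim\beta H_{j,1},$$

so $j$ is eventually of $c$-type. By (4) and Lemma 2, eventually $\delta_j^c\ge\kappa_c\varsigma\Delta_j$ and

$$h_j-h(x_j+s_j)\ge\delta_j^c-o(\Delta_j).$$

So $j$ is eventually successful, a contradiction. Hence (21) holds.

Finally, suppose that (22) holds and the iterates are bounded. Take a convergent subsequence on which $\pi_k\to0$ and $r_k\to0$. By A5, the least squares multipliers on this subsequence eventually have norm at most $\kappa_g/\kappa_\sigma$. Passing to a further subsequence shows that the limit is a KT point. □

*Remark 2* A factor $\eta_1$ is lost at the end of the proof of [8, Lemma 12]. With it restored, that proof gives

$$\kappa_\beta=1-\eta_1\tau\kappa_\sigma^2/\sup_k\|A_k\|^2,$$

which always exceeds $1-\eta_1$. The experiments in [8] use $\beta=0.9999$ and $\eta_1=10^{-4}$. These values fall outside the range of that proof and lie exactly on our threshold.

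## 4 Worst-case complexity

Fix $\xi\in(0,1]$. Let $K_\epsilon$ be the first index $k$ at which $x_k$ is an $\epsilon$-KT point or $\|A_k^Tc_k\|<\xi r_k$. Let $N_\epsilon=|\mathcal S_{K_\epsilon}|$.

The second stopping test certifies approximate infeasible stationarity. It is never met if $\sigma_{\min}(A_k)\ge\xi$ at all iterates. Up to the initial evaluation, $K_\epsilon$ counts function evaluations and $N_\epsilon$ counts derivative evaluations. Put

$$L_\epsilon=\log(1/\epsilon)\ \text{ without the safeguard},\qquad L_\epsilon=1\ \text{ with the safeguard}.$$

**Theorem 2** *Let A1, A2, A4 and A5 hold, let $\beta\ge1-\eta_1$, and let $\|B_k\|\le\kappa_B$ for all $k$. Define $d_\epsilon$ by (17). Then, for all sufficiently small $\epsilon$,*

$$N_\epsilon\le\frac{CL_\epsilon}{\epsilon d_\epsilon},\qquad K_\epsilon\le\frac{CL_\epsilon}{\epsilon d_\epsilon}\times\begin{cases}\log(1/d_\epsilon)&\text{if }\bar\Delta>0,\\1&\text{if }\bar\Delta=0.\end{cases}$$

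*The constant $C$ may also depend on $\kappa_B$, but not on $\epsilon$, $\omega$, $n$ or $m$.*

*Proof* Let $\bar M=1+\kappa_B$, and take $\epsilon\le1/2$ so small that $\bar M\kappa_n\epsilon^p\le\epsilon/2$. For any finite $K\le K_\epsilon$, the property $(P_K)$ holds. Lemma 7 gives

$$\Delta_k\ge\tilde\Delta_k\ge\tau_1d_\epsilon/\bar M\qquad(k\le K). \tag{23}$$

By A4 and the choice of $\epsilon$, Lemma 5 applies at every $f$-type iteration before $K$. So an $f$-type success costs at least $\epsilon d_\epsilon/C$, and any other success costs at least $d_\epsilon/C$. Now (20) gives

$$|\mathcal S_K|\le\frac{C\log(1/\epsilon)}{\epsilon d_\epsilon},\qquad|\mathcal S_K\setminus\mathcal F|\le\frac{C\log(1/\epsilon)}{d_\epsilon}\le\frac C{\epsilon d_\epsilon}.$$

With the safeguard, an $h$-type success increases $f$ by at most

$$\kappa_g\|n_k\|+\tfrac12\bar M\|n_k\|^2+r_k\le Cr_k.$$

By (19), the total increase of $f$ over $\mathcal S_K\setminus\mathcal F$ is then at most $C$. Hence $|\mathcal F\cap\mathcal S_K|\le C/(\epsilon d_\epsilon)$. This proves the bound on successful iterations in both versions.

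By (23) and $\Delta_k\le\hat\Delta$, at most $C\log(1/d_\epsilon)$ consecutive iterations are unsuccessful. If $\bar\Delta=0$, we have in addition

$$\Delta_K\le\Delta_0\tau_2^{|\mathcal S_K|}\tau_1^{K-|\mathcal S_K|},$$

so (23) gives $K\le C(|\mathcal S_K|+\log(1/d_\epsilon))$. The bounds on $K$ follow. Since $K\le K_\epsilon$ was arbitrary, $K_\epsilon$ is finite and obeys them. □

**Corollary 1** *In Theorem 2, let $\sigma_2\ge1/2$. Then $d_\epsilon=\omega^{-1}(\kappa\epsilon)$. If $g$ and $A$ are Hölder continuous on $\Omega$ with exponent $\nu\in(0,1]$, Algorithm 1 satisfies*

$$N_\epsilon=O\big(\epsilon^{-1-1/\nu}\log(1/\epsilon)\big),\qquad K_\epsilon=O\big(\epsilon^{-1-1/\nu}\log^2(1/\epsilon)\big).$$

*With the safeguard and $\bar\Delta=0$, it satisfies $K_\epsilon=O(\epsilon^{-1-1/\nu})$.*

*Proof* Here $p\le2$. So $\omega(d)\le\kappa\epsilon$ implies $d\,\omega(d)\le\omega(d)^2\le\kappa\epsilon^p$. In the Hölder case, take $\omega(t)=Lt^\nu+t$, where $L$ is the Hölder constant. □

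## 5 Sharpness of the results

In the examples, (2) and (3) are solved exactly, and $n_k$ is the solution of minimum norm. We always have $m=1$ and $\|A(x)\|\ge1$ for all $x$, so A4 and A5 hold.

We use the following observation. If $Z_k^TB_kZ_k$ is positive definite and a vector $s$ satisfies

$$\|s\|\le\tau\Delta_k,\qquad c_k+A_ks=0,\qquad Z_k^T(g_k+B_ks)=0, \tag{24}$$

then $s_k=s$. Indeed, $n_k$ is the projection of $s$ onto the range of $A_k^T$, and $s-n_k$ is the tangent step given by (3). As long as all iterations are successful, $\Delta_k\ge\Delta_0$.

**Theorem 3** *Fix the parameters of Algorithm 1. In each case below there is a run in which all iterations are successful, the iterates are bounded, $c_k\to0$, and A1, A2, A4 and A5 hold.*

1. *If $\beta<1-\eta_1$, there is such a run on a polynomial problem in two variables, with $B_k=I$, that has no KT limit point.*
2. *If $\sigma_2\ge1/2$ and $\vartheta>1/2$, there is such a run on a polynomial problem, with $\|B_k\|=O(k^\vartheta)$, that has no KT limit point.*
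3. *For any $\beta$, there is such a run on an analytic problem, with $\|B_k\|\le1$, that has a limit point which is not a KT point.*

*Proof* **Part 1.** Choose $\varrho>0$ with $\beta<\varrho^2\le1-\eta_1$, and let $\Lambda=1/(\varrho\sqrt\gamma)$. For $x=(y,z)$, define

$$f=y^2+\tfrac12(1-\varrho)z^2,\qquad c=\Lambda z\,(4-\varrho+\varrho y^2/a^2).$$

Start at $(a,z_0)$, with $a,z_0>0$ so small that $2a+z_0\le\tau\Delta_0$ and $h_0\le1$.

At a point with $y=\pm a$ and $0<z\le z_0$, we have $c=4\Lambda z$ and $A=\Lambda(2\varrho z/y,4)$. The vector $s=-g=(-2y,-(1-\varrho)z)$ satisfies (24), so the trial point is $(-y,\varrho z)$.

The step multiplies $h$ by $\varrho^2>\beta$, so (8) fails. It reduces $f$ by less than $z^2/2$, whereas $\gamma h(-y,\varrho z)=8z^2$, so (9) fails. The iteration is therefore of $c$-type, with ratio $1-\varrho^2\ge\eta_1$, and it is successful. Thus

$$x_k=((-1)^ka,\varrho^kz_0).$$

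Neither of the limit points $(\pm a,0)$ is a KT point.

**Part 2.** Choose an integer $N\ge2$ with $N/(2N-1)\le\vartheta$. For $x=(y,z,v,w)$, define

$$f=v,\qquad c=z-v^N\,\frac{a^2-y^2}{4a^2}.$$

This problem has no KT point. With $\varrho_k=v_k^N$, prescribe

$$y_k=(-1)^ka,\quad z_{k+1}=\varrho_k,\quad v_{k+1}=v_k-\varrho_k^2,\quad w_{k+1}=w_k+\tfrac12(-1)^k\varrho_k^{3/2},$$

starting from $z_0=\varrho_0$ and $w_0=0$. Take first $a>0$ and then $v_0>0$ sufficiently small.

Then $v_k$ decreases to zero, and $v_k^{1-2N}$ increases by a bounded amount at each step. Hence $1/\varrho_k=O(k^{N/(2N-1)})$. The sequence $w_k$ converges by the alternating series test. We also have

$$\varrho_k\le r_k=z_k\le2\varrho_k\le1,\qquad A_k=\Big(\frac{\varrho_ky_k}{2a^2},1,0,0\Big),\qquad\|A_k\|\le2.$$

The vector $s=x_{k+1}-x_k$ satisfies $c_k+A_ks=0$ and $\|s\|\le\min\{1,\tau\Delta_0\}$.

Let $t=s-n_k$. Let $\Pi$ be the orthogonal projector onto $\ker A_k$, and let $e_w$ be the last coordinate vector. Both $g_k$ and $e_w$ lie in $\ker A_k$. Define

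$$P=\varrho_k^2\Pi+\frac4{\varrho_k}e_we_w^T,\qquad b=-g_k-Pt,\qquad B_k=P+\frac{bn_k^T+n_kb^T}{\|n_k\|^2}.$$

Since $\|b\|\le4$ and $\|n_k\|\ge\varrho_k/2$, we have $\|B_k\|=O(1/\varrho_k)=O(k^\vartheta)$. Moreover $B_kn_k=b\in\ker A_k$, and $Z_k^TB_kZ_k=Z_k^TPZ_k$ is positive definite. So (24) holds and $s_k=s$.

Since $g_k^Tn_k=n_k^TB_kn_k=0$, we obtain

$$\chi_k=\|Pt\|\ge2\sqrt{\varrho_k}>\sigma_1r_k^{\sigma_2},\qquad\delta_k^f=\delta_k^{f,t}=\tfrac12t^TPt\le\varrho_k^2.$$

The actual reduction of $f$ is $\varrho_k^2$, and $h_{k+1}=\varrho_k^2/2\le\beta u$. So (9) and (10) hold, and every iteration is a successful $f$-type iteration.

**Part 3.** For $x=(y,z)$, let $f=y^2/2$ and $c=z(2+\sin y)$. Take $a=\min\{\sqrt\beta/6,\tau\Delta_0/4\}$ and a small $z_0\in(0,(1-\eta_1)a]$. Put $\varepsilon_k=z_0(a/6)^k$, and prescribe

$$y_k=\begin{cases}-\varepsilon_k&k\text{ even},\\ a&k\text{ odd},\end{cases}\qquad B_k=\operatorname{diag}\Big(\frac{y_k}{y_k-y_{k+1}},0\Big).$$

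Then $\|B_k\|\le1$, and (24) holds with

$$z_{k+1}=-z_k(y_{k+1}-y_k)\frac{\cos y_k}{2+\sin y_k}.$$

It follows that $(a/6)|z_k|\le|z_{k+1}|\le2a|z_k|$. Hence $\varepsilon_k\le r_k$ and $r_{k+1}\le6ar_k\le\sqrt\beta\,r_k$, so (8) always holds.

For even $k$, we have $\chi_k\le\varepsilon_k+\|n_k\|\le2r_k\le\sigma_1r_k^{\sigma_2}$ if $z_0$ is small enough. The iteration is then of $h$-type. For odd $k$,

$$(f_k-f_{k+1})/\delta_k^f=1-\varepsilon_{k+1}/a\ge\eta_1,$$

so the iteration is successful whether it is of $f$- or $h$-type. The limit point $(a,0)$ is not a KT point. □

We turn to lower bounds on the iteration count.

**Theorem 4** *Fix a modulus $\omega$ and the parameters of Algorithm 1, with or without the safeguard. Assume that $\bar\Delta=0$, or that $\bar\Delta=\tau_1^i\Delta_0$ for an integer $i\ge1$. For every small $\epsilon$ there are a problem in three variables, a starting point, and matrices with $\|B_k\|\le1$ such that*

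$$N_\epsilon\ge\frac{L_\epsilon}{C\epsilon\,\omega^{-1}(\epsilon)},\qquad\text{and}\qquad K_\epsilon\ge\frac{L_\epsilon\log(1/\omega^{-1}(\epsilon))}{C\epsilon\,\omega^{-1}(\epsilon)}\quad\text{if }\bar\Delta>0.$$

*These problems satisfy A1, A2, A4 and A5 with $\Omega=\mathbb R^3$, with modulus $C\omega$, and with $f_0-f_{\rm low}\le3$. All constants are independent of $\epsilon$. In particular, for such radii the Hölder bounds of Corollary 1 cannot be improved in order.*

*Proof* Put

$$\alpha=\sqrt{\eta_1/(1-\eta_1)},\qquad b=\sqrt{1+\alpha^2},\qquad a=\tau\Delta_0/2.$$

Choose $d\in[\omega^{-1}(\epsilon),\omega^{-1}(\epsilon)/\tau_1)$ such that $bd=\tau_1^j\Delta_0$ for an integer $j$. Let $J=0$ with the safeguard, and $J=\lfloor\log(1/\epsilon)/\log(1/\beta)\rfloor$ without it. Put $\varrho_k=\min\{1,a\}\beta^{k/2}$ for $k<J$, and $\varrho_J=0$.

We need four functions of one variable.

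- $G$ and $\varphi$ are the piecewise cubic Hermite interpolants with zero derivatives at the nodes $ka$, $0\le k\le J$, and with values $G(ka)=k$ and $\varphi(ka)=-(\varrho_1+\dots+\varrho_k)$. They are constant on each side of $[0,Ja]$.
- $V(t)=t^2$ for $|t|\le1$, and $V(t)=2|t|-1$ otherwise.
- With $X=(J+1)/(\alpha\epsilon)$, the function $\ell$ satisfies $\ell(v)=v$ for $v\le X$, and $\ell'(v)=\max\{0,1+X-v\}$ for $v\ge X$.

For $x=(v,y,z)$, define

$$f=G(v)+\epsilon\big(d\,V(y/d)-\alpha\ell(v)\big),\qquad c=z-\varphi(v),\qquad x_0=(0,d/2,\varrho_0).$$

For small $\epsilon$, we have $f\ge-2$ everywhere and $f_0\le1$. The functions $G'$, $\varphi'$ and $\ell'$ are bounded and Lipschitz, uniformly in $\epsilon$. The function $\epsilon V'(y/d)$ is bounded by $2\epsilon$. Over a distance $t$ it changes by at most

$$4\epsilon\min\{1,t/d\}\le4\omega(d)\min\{1,t/d\}\le4\omega(t).$$

So the stated assumptions hold. Since $\|A\|\ge1$, the second stopping test is never met.

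*Iterations $k<J$.* Take $B_k=\operatorname{diag}(W,0)$, where

$$W=\frac\epsilon a\begin{pmatrix}\alpha&-1\\-1&2/\alpha\end{pmatrix}$$

is positive definite. By induction, $v_k=ka$, $y_k=d/2$ and $c_k=\varrho_k$. Indeed, at such a point $A_k=(0,0,1)$ and $g_k=\epsilon(-\alpha,1,0)$. So (24) gives $s_k=(a,0,-\varrho_k)$, and then $c_{k+1}=\varrho_{k+1}$.

Condition (8) holds. Since $\varrho_k\ge\min\{1,a\}\sqrt\epsilon$, for small $\epsilon$ we also have $\chi_k=\pi_k=b\epsilon\le\sigma_1r_k^{\sigma_2}$. These iterations are therefore of $h$-type. They end at a feasible point, with radius $\Delta_0$.

*Iterations $k\ge J$.* Take $B_k=0$. Consider a feasible iterate with $y=\pm d/2$ and $Ja\le v\le X-\Delta_0$. There $\pi_k=b\epsilon>\epsilon$. For a radius $tbd\le\Delta_0$, the trial step is $td(\alpha,\mp1,0)$. It preserves feasibility, so the iteration is of $f$-type, with

$$\rho_k=\frac{\alpha^2t+\frac14-V(t-\frac12)}{b^2t}.$$

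This ratio equals $\eta_1$ at $t=1$ and is smaller for $t>1$. So the radius is reduced until it equals $bd$, and then the step is accepted. The new iterate has $y=\mp d/2$, and $v$ has increased by $\alpha d$. The next radius is $\max\{bd,\bar\Delta\}$, which is again of the form $\tau_1^{j'}\Delta_0$.

The pattern repeats for at least

$$\frac{X-\Delta_0-Ja}{\alpha d}\ge\frac{J+1}{C\epsilon d}$$

accepted steps. If $\bar\Delta>0$, each of them is preceded by at least $\log(\bar\Delta/(bd))/\log(1/\tau_1)$ rejections. This proves both bounds. □

Theorem 4 concerns this algorithm and its variants, not all first-order methods. We have not settled the borderline case in which $\|B_k\|$ has the exact order $|\mathcal S_k|^{1/2}$. For $\sigma_2<1/2$, Theorems 1 and 2 remain valid, but we do not claim that the growth exponent in A3 or the iteration bounds are sharp.
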